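\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{eucal}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{Goldstein Line Search Replaces Continuation:\\ An Exponential Gap in Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Goldstein Line Search Replaces Continuation}
\institute{}
\maketitle

\begin{abstract}
Shrinkage methods for sparse recovery become slow when the regularization parameter $\mu$ is small, and the usual remedy is continuation in $\mu$. We show that a line search alone removes this slowdown. On the standard orthogonalized Gaussian test problem, the proximal gradient method with a Goldstein rule that stores two function values converges globally at a linear rate independent of $\mu$ and of the dimension $n$. On the same problem, and after the same first step, every monotone proximal gradient method needs at least of the order of $\min\{\mu^{-1/15},n^{1/9}\}$ iterations to reach a fixed accuracy, however its step sizes are chosen. Non-monotonicity thus yields an exponential saving. For small $\mu$ we also prove that a descent method can pass this barrier if it extrapolates beyond the proximal point, as the semi-monotone Goldstein condition of Shabani and Breu{\ss} permits.
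\end{abstract}

\section{Introduction}

A line search decides how far an iterative method moves in each step. Monotone rules insist that the objective decreases every time. Non-monotone rules \cite{GLL,ZH} compare the trial value with several earlier values, and they are often much faster in computations. The rates proved for them, however, are typically of the same order as for monotone rules, see e.g.\ \cite{HPZ}. They do not tell how much can be gained by accepting long steps.

We study this question for the problem
\begin{equation}\label{e:gen}
\min_{x\in\mathbb R^n}\ F(x)=f(x)+\mu c(x),\qquad f(x)=\tfrac12\|Ax-b\|^2,
\end{equation}
with $A\in\mathbb R^{m\times n}$, $m<n$, $\mu>0$ and convex $c$. Our main concern is basis pursuit denoising,
\begin{equation}\label{e:bpdn}
\min_{x\in\mathbb R^n}\ F(x)=\tfrac12\|Ax-b\|^2+\mu\|x\|_1 .
\end{equation}
Accurate recovery calls for a small $\mu$. Shrinkage iterates then approach the set $\{Ax=b\}$ quickly and creep along it afterwards. Solvers therefore use continuation, which replaces \eqref{e:bpdn} by a sequence of problems with decreasing $\mu$ \cite{HYZ,WNF}.

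Shabani and Breu{\ss} \cite{SB} proposed a semi-monotone Goldstein condition that is designed to allow long steps far from the solution. They report iteration counts that vary little over a large set of random test problems. Their linear rate requires a strongly convex $f$, which excludes $m<n$, and they leave the complexity of the approach open.

{\bf Our contribution and relation to previous work.}
We prove three results for one of the random test problems of \cite{SB}, without noise and with $m/n$ fixed. They are stated together in Theorem~\ref{t:main}.
\begin{itemize}
\item[(a)] A Goldstein rule for the relaxed quotient of \cite{SB}, with a memory of two values, makes the proximal gradient method converge at a global linear rate independent of $\mu$ and $n$. On the same problem ISTA needs $\Omega(\mu^{-1})$ iterations and FISTA \cite{BT} needs $\Omega(\mu^{-1/2})$.
\item[(b)] After the standard first step, no monotone proximal gradient method comes close to this. The lower bound covers all step sizes, including those chosen with knowledge of the solution. It also shows that the objective must rise far above values already attained.
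\item[(c)] The condition of \cite{SB} enforces descent, but it allows extrapolation beyond the proximal point. For small $\mu$, a suitable choice among the steps it accepts again gives an iteration count independent of $\mu$ and $n$.
\end{itemize}
Theorem~\ref{t:gen} gives a version of (a) for general matrices, general regularizers and noisy data. We are not aware of an earlier super-polynomial separation between monotone and non-monotone step size rules.

The closest upper bound is due to Xiao and Zhang \cite{XZ}. They obtain a global geometric rate by continuation, with a better dependence on $m/n$ than ours. The rate in \cite{ANW} uses a constraint on $\|x\|_1$. Both analyses keep the iterates sparse or nearly so, whereas ours may be dense. For general composite problems, step sizes alone give the polynomial speed-up of the silver schedule \cite{AP,BA}, whose exponent is optimal among predetermined schedules already in the smooth case \cite{JH,YL}. Learned step sizes for \eqref{e:bpdn} are studied in \cite{AMMG}.

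Several ingredients have predecessors. Alternating short and long steps is known to help on smooth problems with separated scales \cite{DDJ,KMS}. Line searches that push a non-monotone inequality towards equality appear in \cite{Galli}, and extrapolation along the forward-backward direction in \cite{GFB}. Our long steps imitate projected subgradient steps, which converge linearly on sharp problems when their length decays geometrically \cite{Gof}. Part (c) has to overcome the fact that gradient steps with a line search can jam on non-smooth convex functions \cite{Wo}. Asl and Overton \cite{AO} show on a model function that success requires a small Armijo parameter.

\section{Review of the Underlying Techniques}

Throughout, $c$ is convex and $G$-Lipschitz with $c\ge c(0)=0$. For \eqref{e:bpdn} we have $G=\sqrt n$. The matrix $A$ has full row rank and is scaled to $\|A\|=1$, and $1/\kappa$ is the least eigenvalue of $AA^T$. Let $Q$ be the orthogonal projector onto $\ker A$ and $P=\mathrm{Id}-Q$. We write $F_k=F(x_k)$ and $\nabla f_k=\nabla f(x_k)$. All methods start at $x_0=0$.

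Let $\mathscr P_c(x,t)$ be the minimizer of $t\,c(y)+\frac12\|y-x\|^2$. The scheme of \cite{SB,TY} is
\begin{equation}\label{e:scheme}
x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=\mathscr P_c(x_k-\tau_k\nabla f_k,\mu\tau_k)-x_k,
\end{equation}
with $\alpha_k,\tau_k>0$. The choice $\alpha_k\equiv1$ is the \emph{proximal gradient method}. We call a step with $\alpha_k=\tau_k=1$ a \emph{unit step}. Optimality of the proximal point means
\begin{equation}\label{e:opt}
d_k=-\tau_k(\nabla f_k+\mu s_{k+1}),\qquad s_{k+1}\in\partial c(x_k+d_k).
\end{equation}
Hence $\Delta_k=d_k^T\nabla f_k+\mu\big(c(x_k+d_k)-c(x_k)\big)$ satisfies
\begin{equation}\label{e:delta}
\Delta_k\le-\|d_k\|^2/\tau_k,\qquad F(x_k+d_k)-F_k=\Delta_k+\tfrac12\|Ad_k\|^2 .
\end{equation}
In particular, a unit step gives $F_{k+1}\le F_k+\Delta_k/2$.

For a memory length $N$ and a weight $\eta\in(0,1)$, the reference value of \cite{AA,SB} is
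\[
R_k=\eta\max_{0\le j\le\min\{k,N-1\}}F_{k-j}+(1-\eta)F_k .
\]
The Goldstein quotient \cite{Go} and its relaxed version \cite{SB} are
\[
\nu_k=\frac{F_{k+1}-F_k}{\alpha_k\Delta_k},\qquad
\lambda_k=\frac{F_{k+1}-R_k}{\alpha_k\Delta_k}.
\]
The semi-monotone condition of \cite{SB} asks, for a fixed $\theta>0$, that
\begin{equation}\label{e:sm}
\nu_k\,|1-\lambda_k|\ge\theta .
\end{equation}
It implies $\nu_k>0$, and hence $F_{k+1}<F_k$.

\begin{remark}\label{r:creep}
Since $Q\nabla f=0$, relation \eqref{e:opt} gives $\|Qx_k\|\le\mu G\sum_{j<k}\alpha_j\tau_j$. Suppose that the solution has a component of order $G$ in $\ker A$, as in the test problem below. Then bounded steps need $\Omega(\mu^{-1})$ iterations to approach it, and silver steps need $\Omega(\mu^{-0.786})$. For FISTA, with or without restarts, $\|Q(x_{k+1}-x_k)\|$ grows by at most $\mu G$ per iteration, so it needs $\Omega(\mu^{-1/2})$.
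\end{remark}

\section{Two Goldstein Strategies}

Both strategies keep $\mu$ fixed and alternate unit steps with long steps. Let $0<\theta_1<\theta_2\le\frac12$.

\subsubsection{Strategy A (Memory)}
Let $N\ge2$, $\tau_{\max}\ge1$ and $\alpha_k\equiv1$. A cycle consists of $N-1$ unit steps and one long step. The long step uses $\tau_k=\tau_{\max}$ if this satisfies the right inequality in
\begin{equation}\label{e:ruleA}
R_k+\theta_2\Delta_k\le F_{k+1}\le R_k+\theta_1\Delta_k .
\end{equation}
Otherwise it uses any $\tau_k\in[1,\tau_{\max}]$ that satisfies both, i.e., $\theta_1\le\lambda_k\le\theta_2$. Such a value exists by continuity, because $\tau_k=1$ gives $F_{k+1}\le R_k+\theta_2\Delta_k$. The left inequality makes the method spend the increase that the reference value allows.

\subsubsection{Strategy B (Extrapolation)}
This strategy is meant for \eqref{e:bpdn} with $AA^T=\mathrm{Id}$, and it uses $\tau_k\equiv1$. For even $k$ it takes a unit step. For $k=2j+1$ it takes $\alpha_k$ from the interval $[\alpha^-,\alpha^+]$ on which $\theta_1\le\nu_k\le\theta_2$. Within this interval it avoids landing unusually close to the kinks of the $\ell_1$-norm. To make this precise, put
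\[
z_j=x_{2j}-\nabla f_{2j},\qquad \Psi(y)=\sum_i|y_i|^{-1/2},
\]
so that $z_j$ is the projection of $x_{2j}$ onto $\{Ax=b\}$. Let $z_{j+1}(\alpha)$ be the point that results from $\alpha_k=\alpha$. We accept any $\alpha\in[\alpha^-,\alpha^+]$ at which
\begin{equation}\label{e:Xi}
\Xi(\alpha)=\sum_i\Big(\frac1{\Psi(z_j)}+\frac{|\alpha^+d_{k,i}|^{1/2}}n\Big)|z_{j+1,i}(\alpha)|^{-1/2}
\end{equation}
is at most twice its mean over the interval. At least half of the interval qualifies.

\subsubsection{Test Problem and Main Result}
Fix $\delta\in(0,1)$ and let $m$ be the integer closest to $\delta n$. Let $A$ arise by orthonormalizing the rows of an $m\times n$ standard Gaussian matrix. Let $b=A\bar x$ for a deterministic signal $\bar x$ with $\|\bar x\|=\sqrt n$. This normalization measures $\mu$ relative to the root mean square of the signal.

\begin{theorem}\label{t:main}
There are constants $\sigma\in(0,\frac12]$, $q\in(0,1)$ and $C$, depending only on $\delta$, with the following property. Let $\bar x$ have at most $\sigma^4n/64$ nonzero entries, and put
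\[
N=2,\quad \eta=1-\frac{\sigma^2}{60},\quad \theta_2=2\theta_1=\frac{\sigma^2}{32},\quad \tau_{\max}=1+\frac8{\sigma^2\mu}.
\]
With probability tending to one as $n\to\infty$, the following holds for all $\mu>0$ simultaneously. Problem \eqref{e:bpdn} has a unique minimizer $x^*$, and $\|x^*-\bar x\|\le2\mu\sqrt n$.
\begin{itemize}
\item[(a)] Strategy A satisfies, for all $k$,
\[
\|x_k-x^*\|^2+F_k-F(x^*)\le Cq^kn .
\]
\item[(b)] Let $K$ be an integer with $C\le K\le\min\{\mu^{-1/15},n^{1/9}\}$. Run the proximal gradient method with $\tau_0=1$ and arbitrary $\tau_1,\tau_2,\ldots>0$. If $F_k\le K^{-15}n$ for $1\le k\le K$, then
\[
\|x_k-x^*\|\ge\tfrac12\sqrt{(1-\delta)n}\qquad\text{for all }k\le K .
\]
The hypothesis on $F_k$ holds for every monotone run.
\item[(c)] Let $0<\varepsilon\le\frac12$ and $\mu\le n^{-3}\varepsilon^C$. Strategy B reaches $\|x_k-x^*\|\le\varepsilon\sqrt n$ for some $k\le C\log(1/\varepsilon)$. Until then, each of its steps satisfies \eqref{e:sm} with $\theta=\theta_1/2$.
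\end{itemize}
\end{theorem}

All three methods share the first iterate $x_1$. For $\mu=n^{-4}$, for example, both strategies reach any fixed accuracy in a bounded number of iterations, while a monotone proximal gradient method needs $\Omega(n^{1/9})$. The gap between (a) and (b) remains exponential when trial steps are counted, see Remark~\ref{r:cost}.

\section{Convergence Analysis}

\subsection{Geometric Decay for General Regularizers}

In this subsection $A$ and $c$ are general, and $b=A\bar x+e$ with arbitrary noise $e$. We assume that, for some $\sigma\in(0,1]$,
\begin{equation}\label{e:sharp}
c(\bar x+h)\ge c(\bar x)+\sigma G\|h\|\qquad\text{for all }h\in\ker A .
\end{equation}
Lipschitz continuity then gives, for all $h\in\mathbb R^n$,
\begin{equation}\label{e:sharp2}
c(\bar x+h)-c(\bar x)\ge\sigma G\|Qh\|-G\|Ph\| .
\end{equation}
We track the residual and the error in the null space,
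\[
r(x)=\|Ax-b\|,\qquad p(x)=\|Q(x-\bar x)\|-M\|e\|,\qquad M=4\sqrt\kappa/\sigma ,
\]
and write $r_k,p_k$ for their values at $x_k$. Note that $\|P(x-\bar x)\|\le\sqrt\kappa\,(r(x)+\|e\|)$. The first lemma holds for steps of any length.

\begin{lemma}\label{l:step}
If $\alpha_k=1$, then $p_{k+1}\le\max\{Mr_{k+1},\ p_k-\frac12\sigma G\mu\tau_k\}$.
\end{lemma}
\begin{proof}
Let $h=x_{k+1}-\bar x$ and suppose $p_{k+1}>Mr_{k+1}$. Then $\|Ph\|<\sigma\|Qh\|/4$. By convexity and \eqref{e:sharp2},
\[
s_{k+1}^TQh=s_{k+1}^Th-s_{k+1}^TPh\ge\sigma G\|Qh\|-2G\|Ph\|\ge\tfrac12\sigma G\|Qh\| .
\]
By \eqref{e:opt} we have $Q(x_k-\bar x)=Qh+\mu\tau_kQs_{k+1}$. Taking the inner product with $Qh/\|Qh\|$ gives the claim. \qed
\end{proof}

\begin{theorem}\label{t:gen}
Assume \eqref{e:sharp}, and let
\[
1-\eta\le\chi:=\frac{\sigma^2}{60\kappa^{3/2}},\qquad
\Big(1-\frac1\kappa\Big)^{N-1}\|b\|\le\mu G,\qquad
\tau_{\max}\ge\frac{8\sqrt\kappa\,\|b\|}{\sigma^2\mu G}.
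\]
Then Strategy A satisfies, for all $k$,
\[
\|x_k-\bar x\|\le\frac{36\sqrt\kappa}\sigma\Big(\exp\Big(-\frac{1-\eta}8\Big\lfloor\frac kN\Big\rfloor\Big)\|b\|+\|e\|+\frac{480\,\kappa^{5/2}}{\sigma^2}\,\mu G\Big).
\]
\end{theorem}
\begin{proof}
Put $B=2\kappa\mu G$, $r_*=4B/\chi$ and $\bar r=r_*+\|e\|$. All iterates satisfy $F_k\le F_0$, and hence $r_k\le\|b\|$. Taking $h=-\bar x$ in \eqref{e:sharp2} gives $\|Q\bar x\|\le\|P\bar x\|/\sigma$, so $p_0\le Mr_0$. By Lemma~\ref{l:step}, $p_k\le M\|b\|$ for all $k$.

Consider cycle $j$. It starts at $u=x_{jN}$, reaches $v$ by unit steps, and ends at $u'=v+d$ after a long step with parameter $\tau$. Write $r=r(u)$ and $H=F(u)-F(v)\ge0$. The reference value of the long step is $F(v)+\eta H$, so
\begin{equation}\label{e:peak}
F(u')\le F(u)-(1-\eta)H .
\end{equation}

\emph{Unit steps.} By \eqref{e:opt}, a unit step gives $r_{k+1}\le(1-1/\kappa)r_k+\mu G$. Thus $r(v)\le B$. Moreover, a residual above $B$ shrinks by the factor $1-1/(2\kappa)$, and a residual at most $B$ stays so. We also have $c(x_{k+1})\le c(x_k-\nabla f_k)\le c(x_k)+Gr_k$. So $c$ grows by at most $2\kappa Gr$ until the residual is first at most $B$, and $F$ does not increase from there to $v$. This gives $H\ge\frac12(r^2-B^2)-Br$. Together with $H\ge0$ we obtain
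\begin{equation}\label{e:H}
\sqrt{2H}\ge r-3B .
\end{equation}

\emph{An invariant.} We show by induction on $j$ that
\begin{equation}\label{e:inv}
p(u)\le M\max\{r(u),r_*\} .
\end{equation}
This holds for $j=0$. If it holds at $u$, Lemma~\ref{l:step} gives $p\le M\max\{r,r_*\}$ at all iterates from $u$ to $v$. The same lemma yields \eqref{e:inv} at $u'$ if $r\le r_*$. It also does so if $\tau=\tau_{\max}$, because $\frac12\sigma G\mu\tau_{\max}\ge M\|b\|\ge p(v)$.

In the remaining case $4B\le\chi r$, and the left inequality in \eqref{e:ruleA} holds. With \eqref{e:delta} it gives $\frac12\|Ad\|^2\ge\eta H$. By \eqref{e:H},
\[
r(u')\ge\|Ad\|-B\ge\eta r-4B\ge(1-2\chi)r .
\]
In particular $\|Ad\|\ge0.9\,r$. On the other hand, $\|Ad\|\le\|d\|\le3\kappa\mu G\tau$ by \eqref{e:opt}. Hence $\frac12\sigma G\mu\tau\ge0.15\,\sigma r/\kappa\ge2\chi Mr$, and
\[
p(v)-\tfrac12\sigma G\mu\tau\le(1-2\chi)Mr\le Mr(u') .
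\]
Lemma~\ref{l:step} completes the induction. Consequently, all iterates $x$ from $u$ to $v$ satisfy
\begin{equation}\label{e:err}
\|x-\bar x\|\le2M(r+\bar r).
\end{equation}

\emph{Decay.} Let $E_j=F(u)-\mu c(\bar x)$. By \eqref{e:err},
$|E_j-\frac12r^2|\le2M\mu G(r+\bar r)\le\bar r(r+\bar r)/60$. Therefore $\frac14r^2-\bar r^2\le E_j\le r^2+\bar r^2$. From \eqref{e:H} we get
\[
H\ge\tfrac14r^2-\tfrac92B^2\ge\tfrac14(E_j-2\bar r^2).
\]
Now \eqref{e:peak} gives $E_{j+1}-2\bar r^2\le(1-\frac{1-\eta}4)(E_j-2\bar r^2)$. Since $E_0\le\frac12\|b\|^2$, it follows that $r^2\le2\exp(-(1-\eta)j/4)\|b\|^2+12\bar r^2$. Inserting this in \eqref{e:err} proves the theorem. \qed
\end{proof}

\subsection{Properties of the Test Problem}

From now on we work in the setting of Theorem~\ref{t:main}, where $\kappa=1$, $G=\sqrt n$, $e=0$ and $P=A^TA$. The letters $C$ and $\gamma$ denote large and small positive constants that depend only on $\delta$ and may change from line to line. We assume that $n$ is large. Put
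\[
z=A^Tb=P\bar x,\quad s=\sign(z),\quad g=Qs,\quad W=P-\delta\,\mathrm{Id},\quad \beta=(1-\delta)/8 .
\]
The following lemma is proved in Section~\ref{s:random}. All other arguments are deterministic.

\begin{lemma}\label{l:random}
There is $\sigma=\sigma(\delta)\in(0,\frac12]$ such that the following properties hold with probability tending to one, provided $\bar x$ has at most $n/2$ nonzero entries.
\begin{itemize}
\item[P1.] $\|h\|_1\ge2\sigma\sqrt n\,\|h\|$ for all $h\in\ker A$.
\item[P2.] If $|J|\le Tn$ with $0<T\le1$, the principal submatrix $W_{JJ}$ has norm at most $C\sqrt{T(1+\log(1/T))}$.
\item[P3.] For $n^{-0.49}\le T\le1$, at most $CTn$ indices satisfy $|z_i|\le T(|g_i|+4)$.
\item[P4.] For $n^{-0.49}\le t\le\gamma$ and $0\le T\le\gamma$, at least $\gamma tn$ indices satisfy
\[
s_ig_i\ge4\beta\qquad\text{and}\qquad\beta t\le|z_i|-Ts_ig_i\le2\beta t .
\]
\item[P5.] For every $v\in\{\pm1\}^n$, at most $\sigma^2n/128$ entries of $Qv$ have modulus below $\gamma$.
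\item[P6.] $\Psi(z)\le n^{1.1}$ and $\big|\|z\|^2-\delta n\big|\le n^{0.6}$.
\end{itemize}
\end{lemma}

Let $S$ be the support of $\bar x$. Then $\|h_S\|_1\le\frac18\sigma^2\sqrt n\,\|h\|$ for all $h$. Since $\|\bar x+h\|_1-\|\bar x\|_1\ge\|h\|_1-2\|h_S\|_1$, property P1 implies \eqref{e:sharp}. Applying P1 to $Qh$ gives $\|h\|_1\ge\sqrt n\,(2\sigma\|h\|-2\|Ph\|)$, and hence
\begin{equation}\label{e:kashin}
\|h_{J^c}\|_1\ge\sqrt n\,\big(\sigma\|h\|-2\|Ph\|\big)\qquad\text{for all }h\text{ and all }|J|\le\sigma^2n .
\end{equation}

\subsection{A Linear Rate Independent of the Regularization}

\begin{proof}[of Theorem~\ref{t:main}(a) and the claims on $x^*$]
Let $x^*$ be a minimizer and $h=x^*-\bar x$. Then $s^*=-Ph/\mu$ is a subgradient of the $\ell_1$-norm at $x^*$, so
\begin{equation}\label{e:basic}
\|Ph\|^2/\mu=-h^Ts^*\le\|\bar x\|_1-\|x^*\|_1\le\|h_S\|_1-\|h_{S^c}\|_1 .
\end{equation}
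The right side is thus nonnegative, and \eqref{e:kashin} with $J=S$ gives $\|h\|\le4\|Ph\|/\sigma$. Using \eqref{e:basic} again, $\|Ph\|^2\le\frac18\mu\sigma^2\sqrt n\,\|h\|\le\frac12\mu\sigma\sqrt n\,\|Ph\|$. Hence $\|s^*\|\le\sigma\sqrt n/2$ and $\|x^*-\bar x\|\le2\mu\sqrt n$.

The set $J=\{i:|s_i^*|>\frac12\}$ has at most $\sigma^2n$ elements, and $x^*$ vanishes outside $J$. For any $x$,
\begin{align*}
E(x):=F(x)-F(x^*)&=\tfrac12\|P(x-x^*)\|^2+\mu(\|x\|_1-x^Ts^*)\\
&\ge\tfrac12\|P(x-x^*)\|^2+\tfrac\mu2\|(x-x^*)_{J^c}\|_1 .
\end{align*}
By \eqref{e:kashin},
\begin{equation}\label{e:growth}
\sigma\|x-x^*\|\le3\sqrt{E(x)}+\frac{2E(x)}{\mu\sqrt n} .
\end{equation}
In particular, $x^*$ is unique.

Now let $x=x_{2j}$. We claim that $\|x-x^*\|^2\le C_0E(x)$ with a constant $C_0\ge1$. If $E(x)\le\mu^2n$, this follows from \eqref{e:growth}. Otherwise $\mu\sqrt n\le\sqrt{E(x)}$ and $r(x)\le\|P(x-x^*)\|+\mu\sqrt n\le3\sqrt{E(x)}$. The parameters satisfy the assumptions of Theorem~\ref{t:gen}, so the claim follows from \eqref{e:err}.

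A unit step satisfies $F_{2j+1}\le F(y)+\frac12\|y-x\|^2$ for all $y$. Taking $y=x-(x-x^*)/C_0$ and using convexity gives $F_{2j}-F_{2j+1}\ge E(x)/(2C_0)$. By \eqref{e:peak},
\[
E(x_{2j+2})\le\Big(1-\frac{1-\eta}{2C_0}\Big)E(x_{2j}),\qquad E(x_0)\le n/2 .
\]
This proves (a) for even $k$. A unit step increases neither $F$ nor the distance to $x^*$, which settles odd $k$. \qed
\end{proof}

\begin{remark}\label{r:cost}
Let $\mu,\varepsilon\le\frac12$. As long as $\|x_k-x^*\|\ge\varepsilon\sqrt n$, bisection finds the long step in $O(\log\frac1{\mu\varepsilon})$ trials.

To see this, note that the trial point is $x_k+d(\tau)=\mathscr P_\varphi(x_k,\tau)$, where $\varphi(y)=y^T\nabla f_k+\mu\|y\|_1$ is $2\mu\sqrt n$-Lipschitz. Standard properties of the proximal path show that $d(\tau)$ is $2\mu\sqrt n$-Lipschitz in $\tau$ and that $|\Delta(\tau)|\ge|\Delta(1)|\ge\|d(1)\|^2$ for $\tau\ge1$. By \eqref{e:delta}, the function
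\[
\psi(\tau)=F(x_k+d(\tau))-R_k-\tfrac12(\theta_1+\theta_2)\Delta(\tau)
\]
is $8\mu^2n\tau_{\max}$-Lipschitz on $[1,\tau_{\max}]$. It changes sign there if $\tau_{\max}$ is rejected, and \eqref{e:ruleA} holds once $|\psi|\le\frac12(\theta_2-\theta_1)\|d(1)\|^2$. Finally, $-Qd(1)$ is a subgradient of $F$ at $y=x_k+d(1)$, so $E(y)\le\|d(1)\|\,\|y-x^*\|$. With \eqref{e:growth} this gives $\|d(1)\|\ge\gamma\min\{\mu,\varepsilon\}\sqrt n$, and the count follows.

Strategy A therefore reaches relative error $\varepsilon$ with $O(\log\frac1\varepsilon\,\log\frac1{\mu\varepsilon})$ products with $A$ and $A^T$.
\end{remark}

\subsection{The Barrier for Monotone Proximal Gradient Steps}

A long step keeps the residual small only if the current gradient predicts the next subgradient. We show that it cannot do so in coordinates that reach zero for the first time.

\begin{proof}[of Theorem~\ref{t:main}(b)]
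The iterate $x_1=z-\mu s_1$ also results from a unit step at $z$. Thus $F_1\le F(z)\le\mu n\le K^{-15}n$, which proves the assertion on monotone runs. Now put
\[
T=K^{-10/3},\quad t_*=T/K,\quad \varrho=\sqrt2\,K^{-15/2},\quad t_j=\mu\tau_j,\quad T_l=\sum_{j<l}t_j .
\]
Then $t_*\ge n^{-0.49}$. The gradients $y_l=\nabla f_l=Px_l-z$ satisfy $\|y_l\|\le\varrho\sqrt n$ for $1\le l\le K$.

We show that $t_k\le t_*$ for all $k<K$. This suffices, because Remark~\ref{r:creep} and P6 then give, for $k\le K$,
\[
\|x_k-x^*\|\ge\|Q\bar x\|-(T+2\mu)\sqrt n\ge\tfrac12\sqrt{(1-\delta)n} .
\]

Suppose that $k<K$ is the first index with $t_k>t_*$. Then $k\ge1$ and $T_k\le T$. Let $w_j=s_j-s$, so that $-2\le s_iw_{j,i}\le0$. Here $s_i$ is a coordinate of $s$, while $s_j,s_k,s_l$ are the vectors from \eqref{e:opt}. Let $Z$ be the union of the supports of $w_1,\dots,w_k$. By \eqref{e:opt},
\begin{equation}\label{e:pos}
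x_l=z+y_l-T_lg-\sum_{j<l}t_jQw_{j+1}.
\end{equation}

\emph{Step 1: the set $Z$ is small.} If $i\in Z$, then $s_ix_{l,i}\le0$ for some $1\le l\le k$. By \eqref{e:pos}, $|z_i|\le T|g_i|+u_i$, where
\[
u_i=\max_{1\le l\le k}|y_{l,i}|+\sum_{j<k}t_j|(Qw_{j+1})_i|,\qquad
\|u\|\le\varrho\sqrt{Kn}+2T\sqrt{|Z|}.
\]
At most $\|u\|^2/(16T^2)\le Tn+|Z|/2$ indices have $u_i>4T$. The other elements of $Z$ are counted by P3. Hence
\begin{equation}\label{e:Z}
|Z|\le CTn,\qquad\|z_Z\|\le T\|g\|+\|u\|\le4T\sqrt n .
\end{equation}

\emph{Step 2: the next subgradient is nearly unchanged outside $Z$.} We have $y_1=-\mu Ps_1$ and $y_{l+1}=(1-\tau_l)y_l-\mu\tau_lPs_{l+1}$. Hence $y_k=-\mu P\zeta$ for an affine combination $\zeta$ of the vectors $s_1,\dots,s_k$. In particular, $\zeta$ agrees with $s$ outside $Z$.

Put $\xi=s_{k+1}-\zeta$. Then $y_{k+1}-y_k=-t_kP\xi$, so $\|P\xi\|\le2\varrho\sqrt n/t_*$. Outside $Z$ we have $\xi=w_{k+1}$, and therefore $z_i\xi_i\le0$. Since $z=Pz$, we obtain from \eqref{e:Z}
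\[
\sum_i|z_i\xi_i|\le-z^T\xi+2\|z_Z\|\,\|\xi\|\le\sqrt n\,\big(\|P\xi\|+8T\|\xi\|\big).
\]
By P3, at most $\sigma^2n$ indices have $|z_i|\le\gamma$ if $\gamma$ is small. So \eqref{e:kashin} bounds the same sum from below by $\gamma\sqrt n\,(\sigma\|\xi\|-2\|P\xi\|)$. For large $K$ we conclude that
\begin{equation}\label{e:xi}
\|\xi\|\le C\|P\xi\|\le C\varrho\sqrt n/t_* .
\end{equation}

\emph{Step 3: a coordinate outside $Z$ changes sign.} By P4 there is a set $I$ of $\lceil\gamma t_*n\rceil$ indices with
\[
s_ig_i\ge4\beta,\qquad\beta t_*\le|z_i|-T_ks_ig_i\le2\beta t_* .
\]
Split $w_{k+1}=w'+w''$ into its parts on and outside $Z$, so that $\|w''\|\le\|\xi\|$. Define
\[
\pi_i=\frac1{t_*}\Big(\max_{1\le l\le k+1}|y_{l,i}|+\sum_{j<k}t_j|(Ww_{j+1})_i|\Big)+|(Ww')_i|+|(Ww'')_i|+|\xi_i| .
\]
The vectors $w_1,\dots,w_k,w'$ are supported in $Z$ and have norm at most $2\sqrt{|Z|}$. We apply P2 to $I\cup Z$ and use \eqref{e:Z}, \eqref{e:xi} and $\|W\|\le1$. This yields
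\[
\|\pi_I\|\le C\sqrt n\,\big(\varrho\sqrt K/t_*+KT\sqrt{\log K}\big)\le C\sqrt n\,K^{-7/3}\sqrt{\log K}.
\]
Since $\sqrt{|I|}\ge\gamma\sqrt n\,K^{-13/6}$, some $i\in I$ has $\pi_i<\beta$ when $K$ is large. Insert $Q=(1-\delta)\mathrm{Id}-W$ in \eqref{e:pos} to get
\[
s_ix_{l,i}=|z_i|-T_ls_ig_i+s_iy_{l,i}+\sum_{j<l}t_j\Big(s_i(Ww_{j+1})_i+(1-\delta)|w_{j+1,i}|\Big).
\]
For $1\le l\le k$ the right side is at least $(\beta-\pi_i)t_*>0$. Hence $i\notin Z$ and $w_{k+1,i}=\xi_i$. For $l=k+1$ it is then at most $2\beta t_*-4\beta t_k+\pi_it_k<0$. Thus $s_{k+1,i}=-s_i$ and $|\xi_i|=2$. This contradicts $|\xi_i|\le\pi_i<\beta$. \qed
\end{proof}

\subsection{Passing the Barrier by Extrapolation}

The long steps of Strategy B turn out to be gradient steps for the $\ell_1$-norm on $\{Ax=b\}$. The task is to show that they do not jam.

\begin{proof}[of Theorem~\ref{t:main}(c)]
We have $z_0=z$. Put $\phi_j=\|z_j\|_1-\|\bar x\|_1$. Then $\phi_0\le n$, and $\phi_j\ge\sigma\sqrt n\,\|z_j-\bar x\|$ by \eqref{e:sharp}. Call $j$ \emph{regular} if $\min_i|z_{j,i}|\ge n^{3/4}\mu$.

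\emph{Step 1: one cycle.} Let $j$ be regular, $v_j=\sign(z_j)$ and $h_j=Qv_j$. By convexity,
\begin{equation}\label{e:sub}
h_j^T(y-z_j)\le\|y\|_1-\|z_j\|_1\qquad\text{whenever }Ay=b .
\end{equation}
Taking $y=\bar x\ne z_j$ shows that $\sigma\sqrt n\le\|h_j\|\le\sqrt n$. By regularity, soft thresholding gives
\[
x_{2j+1}=z_j-\mu v_j,\qquad d_{2j+1}=-\mu h_j,\qquad\Delta_{2j+1}=-\mu^2\|h_j\|^2 .
\]
Thus $f$ is constant along the search direction. With $x=x_{2j+1}$ and $t=\alpha\mu$, the Goldstein quotient is
\begin{equation}\label{e:nu}
\nu(t)=\frac{\|x\|_1-\|x-th_j\|_1}{t\|h_j\|^2}=1-\frac2{t\|h_j\|^2}\sum_i\big(tv_{j,i}h_{j,i}-|x_i|\big)_+ .
\end{equation}
It is continuous and nonincreasing, equals $1$ for $t\le n^{1/4}\mu/2$, and is eventually negative. So the admissible $t$ form an interval $[t^-,t^+]$ with $t^-\ge n^{1/4}\mu/2$. The $\ell_1$-norms at its ends differ by
\[
\theta_2(t^--t^+/2)\|h_j\|^2\le(t^+-t^-)\sqrt n\,\|h_j\| .
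\]
This gives $t^+-t^-\ge\gamma_0t^+$ with $\gamma_0=\theta_2\sigma/4$.

For the accepted $t$ put $\ell_j=t+\mu$. Then $z_{j+1}=z_j-\ell_jh_j$ and $x_{2j+2}=z_{j+1}-\mu Pv_j$. So $\phi_j-\phi_{j+1}$ differs from $\nu(t)\,t\|h_j\|^2$ by at most $2\mu n$. Since $\mu\le2n^{-1/4}\ell_j$, for large $n$ we get
\begin{equation}\label{e:two}
\tfrac12\theta_1\sigma^2n\,\ell_j\le\phi_j-\phi_{j+1}\le\tfrac1{16}\sigma^2n\,\ell_j .
\end{equation}

\emph{Step 2: distance to the kinks.} The mean of $|z_{j,i}-(t+\mu)h_{j,i}|^{-1/2}$ over $[t^-,t^+]$ is at most $3(\gamma_0t^+|h_{j,i}|)^{-1/2}$, by comparison with an interval centered at zero. It is also at most $6(\gamma_0|z_{j,i}|)^{-1/2}$. For $|z_{j,i}|\le4t^+|h_{j,i}|$ this follows from the first bound, and otherwise the coordinate keeps at least half of its modulus.

Hence the accepted step has $\Xi\le C_1:=18/\sqrt{\gamma_0}$. By \eqref{e:Xi},
\begin{equation}\label{e:hot}
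\Psi(z_{j+1})\le C_1\Psi(z_j),\qquad\sum_i\Big(\frac{t^+|h_{j,i}|}{|z_{j+1,i}|}\Big)^{1/2}\le C_1n .
\end{equation}
Since $\min_i|z_{j,i}|\ge\Psi(z_j)^{-2}$, the first bound and P6 show inductively that $j$ is regular whenever
\begin{equation}\label{e:range}
\mu\le n^{-3}C_1^{-2j}.
\end{equation}
We consider only such $j$ from now on. The second bound in \eqref{e:hot} and P5 show that $|z_{j,i}|\ge\gamma\ell_{j-1}$ for all but $\sigma^2n/64$ indices. By P3 this also holds for $j=0$, with $\ell_{-1}:=1$.

The exceptional indices contribute at most $t\|h_j\|^2/8$ to the sum in \eqref{e:nu}. For the others we use $|x_i|\ge|z_{j,i}|/2$ and $(a-a')_+\le a^2/(4a')$ for $a'>0$. We obtain $\nu(t)\ge\frac34-t/(\gamma\ell_{j-1})$. The accepted step has $\nu(t)\le\frac14$, so there is a constant $\gamma_1\in(0,1]$ with
\begin{equation}\label{e:drop}
\ell_j\ge\gamma_1\ell_{j-1}.
\end{equation}

\emph{Step 3: no jamming.} Fix $j$ and put
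\[
D=\lfloor8/\sigma^2\rfloor+1,\qquad\Lambda=\frac{32}{\gamma_1\sigma^2},\qquad L_*=\frac{\gamma_1\phi_j}{2n}.
\]
We claim that $\ell_j>\Lambda^{-D}L_*$. Suppose not. For $0\le i\le j$ let
\[
L_i=\ell_i+\dots+\ell_j,\qquad\bar h_i=(z_i-z_{j+1})/L_i ,
\]
so that $\bar h_i$ is a convex combination of $h_i,\dots,h_j$. By \eqref{e:drop}, $L_{i-1}\le2L_i/\gamma_1$ and $L_0\ge\gamma_1\ge L_*$. For $a=1,\dots,D$ let $i_a$ be the largest index with $L_{i_a}\ge\Lambda^{a-1}\ell_j$. Then $L_{i_a}\le2\Lambda^{a-1}\ell_j/\gamma_1\le L_*$, and $L_{i_a}/L_{i_{a'}}\le\sigma^2/16$ for $a<a'$.

For $i\le i'\le l\le j$, relations \eqref{e:sub} and \eqref{e:two} give
\[
h_l^T(z_i-z_{j+1})\le\phi_i-\phi_l+nL_{i'}\le\tfrac1{16}\sigma^2nL_i+nL_{i'} .
\]
Averaging over $l$ shows that $\bar h_{i_a}^T\bar h_{i_{a'}}\le\sigma^2n/8$ for $a\ne a'$. On the other hand, these vectors have a common component. Indeed, for $i_D\le l\le j$, relation \eqref{e:sub} gives
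\[
h_l^T(z_j-\bar x)\ge\phi_l-nL_*\ge\phi_j/2\ge\tfrac12\sigma\sqrt n\,\|z_j-\bar x\| .
\]
Therefore
\[
\tfrac14D^2\sigma^2n\le\Big\|\sum_{a=1}^D\bar h_{i_a}\Big\|^2\le Dn+\tfrac18D^2\sigma^2n .
\]
This means $D\le8/\sigma^2$, a contradiction.

The claim and \eqref{e:two} give $\phi_{j+1}\le(1-\gamma)\phi_j$. Hence
\[
\|x_{2j+1}-x^*\|\le\big(\sigma^{-1}(1-\gamma)^j+3\mu\big)\sqrt n .
\]
This is at most $\varepsilon\sqrt n$ for some $j=O(\log(1/\varepsilon))$. That index satisfies \eqref{e:range} if the constant $C$ in the theorem is large enough.

\emph{Step 4: the semi-monotone condition.} All steps have $\theta_1\le\nu_k\le1$. With $\Gamma_k=\alpha_k|\Delta_k|$ we have $\lambda_0=\nu_0$ and
\[
\lambda_k=\nu_k+\eta\,\nu_{k-1}\Gamma_{k-1}/\Gamma_k\qquad(k\ge1).
\]
Both $\Gamma_0$ and $\|Ad_0\|^2$ equal $\|z\|^2+O(\mu n)$, so $\nu_0=\frac12+o(1)$. For even $k\ge2$ we have $\|\nabla f_k\|\le\mu\sqrt n$, and hence $\Gamma_k\le4\mu^2n$. For odd $k$, Step 1 and $\theta_1\Gamma_k\le F_1\le\mu n$ give $\gamma n^{1/4}\mu^2n\le\Gamma_k\le C\mu n$. So $\lambda_k\ge2$ for $k=1$ and for even $k\ge2$, while $\lambda_k\le\frac12$ for odd $k\ge3$. In each case \eqref{e:sm} holds with $\theta=\theta_1/2$. \qed
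\end{proof}

\section{Verification for the Random Test Problem}\label{s:random}

The projectors $P$ and $Q$ are uniformly distributed among those of their rank. We use two elementary facts.

First, let $\Pi$ be a uniformly distributed orthogonal projector of rank $m'$ in dimension $n'$, and let $v\ne0$ be fixed. Rotation invariance gives
\begin{equation}\label{e:haar}
\Pi v=\omega v+\sqrt{\omega(1-\omega)}\,\|v\|\,U,
\end{equation}
where $\omega$ has the $\mathrm{Beta}(\frac{m'}2,\frac{n'-m'}2)$ distribution and $U$ is independent and uniform on the unit sphere of $v^\perp$. By concentration on the sphere \cite{Ve}, $|\omega-m'/n'|>t$ has probability at most $2\exp(-\gamma n't^2)$.

Second, let $n'=n$, $1\le|J|\le n/2$ and $\|v_J\|^2\le\|v\|^2/2$. Then $\sqrt n\,U_J$ has a density bounded by $1$. Indeed, the projection of $\sqrt n\,U$ onto a $|J|$-dimensional subspace of $v^\perp$ has density at most $(2\pi)^{-|J|/2}$. The vector $\sqrt n\,U_J$ is the image of such a projection under a linear map with determinant $(1-\|v_J\|^2/\|v\|^2)^{1/2}\ge2^{-1/2}$ in modulus.

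\begin{proof}[of Lemma~\ref{l:random}]
\emph{P1} is Kashin's theorem for a uniformly distributed subspace of proportional codimension \cite{GG,Ka}. It defines $\sigma$.

\emph{P2.} For each set $J$ of size $j$, take a $\frac14$-net of the unit sphere of $\mathbb R^J$ with at most $9^j$ points. Then $\|W_{JJ}\|$ is at most twice the maximum of $|v^TWv|$ over the net. Apply the tail bound for $\omega=v^TPv$ with $t^2=C\frac jn(1+\log\frac nj)$, and take a union bound over the nets, the $\binom nj$ sets and all $j$.

\emph{P3 and P4.} Write $U$ in \eqref{e:haar} as the normalized projection of a standard Gaussian vector $X\in\mathbb R^n$. For $v=\bar x$ this gives
\[
z=a_1\bar x+a_2X,\qquad a_1\to\delta,\quad a_2\to\sqrt{\delta(1-\delta)}\quad\text{in probability.}
\]
The vectors $z$ and $\bar x-z$ are orthogonal and have norms of order $\sqrt n$. Given $z$, the projector $Q$ annihilates the first, fixes the second, and is uniformly distributed of rank $n-m-1$ on their orthogonal complement. Apply \eqref{e:haar} to the component of $s$ in this complement, with a new standard Gaussian vector $Y\in\mathbb R^n$. We obtain
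\[
g=a_3\bar x+a_4z+a_5s+a_6Y,
\]
where $a_5\to1-\delta$ in probability and all $|a_l|\le C$ with probability tending to one.

Each count in P3 and P4 is the number of the independent points $(\bar x_i,X_i,Y_i)\in\mathbb R^3$ that lie in a Boolean combination of a bounded number of half-spaces. These sets form a class of bounded VC dimension. Symmetrization and Sauer's lemma \cite{Ve}, which do not require identical distributions, bound the expected supremum over this class of the deviation between count and mean by $C\sqrt{n\log n}=o(n^{0.51})$. It is therefore enough to estimate the means for fixed coefficients $a_l$ in the above ranges.

For P3 we may assume that $T$ is small. The condition then implies $|z_i|\le CT(1+|\bar x_i|+|Y_i|)$. As $z_i$ has a bounded density and is independent of $Y_i$, the mean count is at most $CT(n+\|\bar x\|_1)\le CTn$.

For P4, consider the at least $n/2$ indices with $\bar x_i=0$. The event $|a_6Y_i|\le\beta$ has probability at least $\gamma$. On this event, and for small $t$ and $T$, the conditions $z_i>0$ and $\beta t\le z_i-Tg_i\le2\beta t$ describe an interval for $z_i$. It has length at least $\beta t/2$ and lies in $(0,C(t+T))$. There $g_i\ge4\beta$, and the density of $z_i$ is at least $\gamma$. So the mean count is at least $\gamma tn$.

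\emph{P5.} Apply \eqref{e:haar} to $Q$ and $v\in\{\pm1\}^n$. Both parameters of the Beta distribution are proportional to $n$, and its normalizing constant is at most $C^n$. So there is a constant $\gamma'>0$ such that $\omega(1-\omega)<\gamma'$ has probability at most $4^{-n}$. Outside this event, fix a set $J$ of size $\lceil\sigma^2n/128\rceil$. By the density bound, all entries of $(Qv)_J$ have modulus below $\gamma$ with probability at most $(2\gamma/\sqrt{\gamma'})^{|J|}$. This is at most $8^{-n}$ for small $\gamma$. A union bound over $v$ and $J$ gives P5.

\emph{P6.} We have $\|z\|^2=\omega n$, which gives the second claim. Given $\omega$ near $\delta$, each $z_i$ with $\bar x_i^2\le n/2$ has a bounded density, so $|z_i|^{-1/2}$ has a bounded mean. There is at most one other index, and for it $|z_i|\to\infty$ in probability. Markov's inequality gives the first claim. \qed
\end{proof}

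\section{Conclusion}

On a standard compressed sensing problem, the acceptance rule of the line search decides whether the cost of the proximal gradient method is logarithmic or at least polynomial in $1/\mu$. One additional stored function value suffices, since the slowly decaying reference value takes over the role of continuation. Extrapolation beyond the proximal point offers a second route, which preserves descent.

The results are asymptotic, and we have not tested the strategies numerically. The lower bound assumes the standard first step and $\alpha_k\equiv1$, and we do not expect its exponent $1/15$ to be sharp. Part (c) concerns one particular choice among the steps allowed by \eqref{e:sm}. It requires $\mu\le n^{-3}\varepsilon^C$, and its constant is at least exponential in $\sigma^{-2}$. Whether a descent method of the form \eqref{e:scheme} can match part (a) for all $\mu$ remains open.

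\end{document}
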